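# Synchronous Recall in Kernel Memory Is Computationally Universal for Every Non-Affine Dot-Product Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel associative memory is trained only to map each stored pattern to itself, and its recall has been stated to end in fixed points or 2-cycles. This paper asks what else can be put into such a network by the choice of patterns alone. We consider bipolar patterns, synchronous recall, and the pseudoinverse or ridge rule. The kernel is a power series with nonnegative coefficients in the normalized overlap. If it is affine, recall always reaches a fixed point. For every other kernel, polynomially many well separated patterns, with a bounded inverse Gram matrix, make recall iterate any given Boolean circuit. Cycles of length $2^{n^c}$ therefore occur in dimension $n$. For efficiently computable kernels and ridge parameters, deciding whether recall settles is PSPACE-hard. If the kernel also has positive constant and linear terms, as the Gaussian does, such a cycle can attract all but a fraction $\exp(-n^{1-\varepsilon})$ of all cues. The same constructions work for maximum-margin learning with zero thresholds. The patterns are designed, and no claim is made about random ones.

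## Introduction

Attractor models describe remembering as relaxation: a cue sets the neurons in motion, and the motion dies out in a stored state [1]. In the Hopfield network this picture is guaranteed by the symmetry of the synapses [2]. Even under parallel updating, a symmetric network has only fixed points and 2-cycles [3].

Nowicki and Siegelmann [4] carried the pseudoinverse rule [5] into the feature space of a kernel. The resulting operator is a symmetric projection, and they state that the attractors of recall are again fixed points or 2-cycles (their Lemma 4 and Theorem 2). Their memory is also unusually easy to write to, since any pattern can be added on-line.

In this paper we ask how much control this gives. Someone who chooses the patterns sets no weight and supplies no target other than the pattern itself. What dynamics can that person install?

For the power-series kernels defined in Section 2.1 there are only two answers. With an affine kernel, recall must stop. With any other kernel, recall can be made to run an arbitrary program, however slight the nonlinearity. The convergence statement of [4] thus fails, and the cause is neither overload nor ill-conditioning.

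### Convergence of Kernel Memories

The recall rule of [4] remains in use. Iatropoulos, Brea and Gerstner [6] derive it as the minimum-norm interpolation network, together with a maximum-margin version for binary patterns. Tamamori [7] studies its ridge version with a Gaussian kernel. For the related logistic rule he observes cycles in fewer than 0.1% of trials, and notes that no proof of convergence is known [8]. Work on iterated autoencoders addresses the local stability of the stored patterns [9]. Dense associative memories [10,11] are derived from an energy, but they have no inverse Gram matrix. To our knowledge, the global dynamics that this matrix allows have not been characterized.

### Long Cycles and Computation

Long cycles are known in networks whose asymmetric weights are chosen freely [12,13], and in kernel networks trained to map each pattern to a successor [14]. Symmetric networks with freely chosen large weights can carry out polynomial-space computations during their transients [15,16], but they always settle. Here the weights are dictated by an autoassociative rule.

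The construction borrows several known devices. One is the neural integrator [17] with staggered thresholds [18]. Another is moving a neutrally stable state by weakly asymmetric synapses [19]. We also use dual-rail logic [20] and pairwise independent affine maps [21]. The new step is to show that autoassociative learning with any non-affine kernel supplies the required asymmetry.

### Organization

We first define the model and state the dichotomy. We then explain where the asymmetry comes from, treat typical cues, and pass to other activation functions and learning rules. All proofs are in Materials and Methods.

## Results and Discussion

### 2.1 The Kernel Autoassociative Memory

Fix a number $\lambda\ge0$ and a function

$$\kappa(t)=\sum_{j\ge0}\kappa_jt^j,\qquad \kappa_j\ge0,\qquad \kappa(1)<\infty .$$

On $\{\pm1\}^n$ put $K(x,y)=\kappa(\langle x,y\rangle/n)$, and call $\langle x,y\rangle/n$ the *overlap*. These are the continuous dot-product kernels that are positive semidefinite on spheres of every dimension [22]. They include the polynomial kernels $(1+\alpha\langle x,y\rangle/n)^d$ and the Gaussian kernels $\exp(-\alpha\|x-y\|^2/n)$, with $\alpha>0$. The kernel is *affine* if $\kappa_j=0$ for all $j\ge2$.

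A *memory* consists of patterns $\xi^1,\dots,\xi^m\in\{\pm1\}^n$, the columns of a matrix $X$, for which

$$S=[K(\xi^\mu,\xi^\nu)]_{\mu,\nu}+\lambda I$$

is invertible. With $z_\mu(x)=K(\xi^\mu,x)$, the *field* and the *recall map* are

$$h(x)=XS^{-1}z(x),\qquad T(x)=\operatorname{sgn}h(x),\tag{1}$$

where $\operatorname{sgn}0=1$. The case $\lambda=0$ is the memory of [4] with a hard-limiting activation, and $\lambda>0$ is the ridge memory of [7]. An orbit *settles* if it ends in a cycle of length one or two.

Constants and polynomial bounds may depend on $\kappa$ and $\lambda$, and on $\varepsilon$ in Theorem 3.

### 2.2 Affine Kernels

The first half of the dichotomy is classical [5,23].

**Theorem 1** *If $\kappa$ is affine, every orbit of every memory reaches a fixed point.*

**Remark 1** The proof also covers the reduced network of [4, Fig. 4b], in which $S^{-1}$ is replaced by $I$, provided $\kappa$ is nondecreasing on $[-1,1]$. Formally, this network is the limit $\lambda\to\infty$. By the next theorem, no finite $\lambda$ has the same effect.

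### 2.3 Programming a Memory by Its Contents

**Definition 1** *A* program *is a Boolean circuit computing a map $G:\{0,1\}^r\to\{0,1\}^r\cup\{\mathrm{halt}\}$. Its size counts inputs, outputs and gates. A memory* simulates *$G$ with delay $\Delta$ if there is an injection $e:\{0,1\}^r\cup\{\mathrm{halt}\}\to\{\pm1\}^n$ such that $e(\mathrm{halt})$ is a fixed point and, for all $y\in\{0,1\}^r$,*

$$T^\Delta e(y)=e(G(y)),\qquad T^2e(y)\ne e(y).$$

Thus recall from $e(y)$ settles exactly when the iteration of $G$ from $y$ halts.

**Theorem 2** *Let $\kappa$ be non-affine and $\lambda\ge0$. Every program is simulated by a memory whose dimension, number of patterns and delay are polynomial in the size of the program. Moreover:*

1. *Any two patterns differ in at least $n/5$ coordinates.*
2. *$\|S^{-1}\|$ is bounded by a constant.*
3. *No coordinate of the field vanishes during the simulation.*
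4. *If $\lambda=0$ and $\kappa'(1)<\infty$, each pattern is recalled in one step from every cue within Hamming distance $cn/m$, for a constant $c>0$.*

**Corollary 1** *For fixed $\kappa$ and $\lambda$, all orbits of all memories settle if and only if $\kappa$ is affine. For non-affine $\kappa$ the following hold.*

*(a) For some $c>0$ and infinitely many $n$, there is a memory of dimension $n$ with a cycle of length at least $2^{n^c}$.*

*(b) Suppose that $\lambda$ and the values of $\kappa$ and $\kappa'$ in (2) and (3) below can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$. Then deciding from $X$ and $x$ whether the orbit of $x$ settles is PSPACE-hard.*

### 2.4 Where the Asymmetry Comes From

We split the coordinates into a small *working* part and a large *tag* part. During the computation the tag part of the state is all ones. Patterns are stored in pairs with correlated tags. The first member's tag has overlap $1/2$ with the tag of the state, and the second member's has overlap $0$. The two members therefore respond to the working part through different slopes,

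$$d_1=\kappa'(1/2),\qquad d_2=\kappa'(0).\tag{2}$$

Their effective Gram matrix turns out to be

$$Q=\begin{pmatrix}\kappa(1)-\kappa(1/4)+\lambda&\kappa(1/2)-\kappa(0)\\ \kappa(1/2)-\kappa(0)&\kappa(1)-\kappa(0)+\lambda\end{pmatrix}.\tag{3}$$

For non-affine $\kappa$, comparing coefficients gives

$$d_1>d_2\ge0,\qquad Q_{12}>0,\qquad Q_{11}>\tfrac32Q_{12},\qquad Q_{22}>2Q_{12}.\tag{4}$$

In particular $Q$ is positive definite. A pair with working parts $\sigma_1,\sigma_2$ contributes the synaptic matrix

$$M(\sigma_1,\sigma_2)=\sum_{a,b=1}^2E_{ab}\,\sigma_a\sigma_b^T,\qquad E=Q^{-1}\operatorname{diag}(d_1,d_2).\tag{5}$$

Although $Q^{-1}$ is symmetric, $E$ is not. We have $\operatorname{tr}E>0$, and the relative asymmetry is

$$\gamma=\frac{|E_{21}|-|E_{12}|}{\operatorname{tr}E}=\frac{Q_{12}(d_1-d_2)}{Q_{22}d_1+Q_{11}d_2}>0 .\tag{6}$$

**Example 1** For $\kappa(t)=(1+t)^2$ and $\lambda=0$ we get $Q_{11}=39/16$, $Q_{12}=5/4$, $Q_{22}=3$, $d_1=3$ and $d_2=2$. Hence $\gamma=10/111$.

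The number $\gamma$ may be tiny, so the network may be almost symmetric. We compensate by storing each signal in a large integrator. The symmetric couplings leave the integrator neutrally stable, and the weak asymmetric ones move it by one neuron per step.

### 2.5 Almost Every Cue Can Start the Program

The computation need not be confined to rare initial states.

**Theorem 3** *Let $\kappa$ be non-affine with $\kappa_0,\kappa_1>0$, and let $\lambda\ge0$ and $0<\varepsilon<1$. Given a program and an input $y$, the memory in Theorem 2 can be chosen so that $m\le n^\varepsilon$ and*

$$T(x)=e(y)$$

*for all but a fraction $\exp(-n^{1-\varepsilon})$ of the cues $x\in\{\pm1\}^n$.*

Take, for instance, a Gaussian kernel with $\lambda=0$, and let the program be a binary counter. The memory has vanishing load, and it corrects at least a constant times $n^{1-\varepsilon}$ errors around each pattern. Yet almost every cue falls in one step onto a single cycle of length at least $2^{n^c}$.

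### 2.6 Other Activation Functions and Learning Rules

The convergence statements of [4] allow continuous states and activation functions. They fail in that setting too.

**Corollary 2** *Take a Gaussian kernel on $\mathbb R^n$ and replace $\operatorname{sgn}$ in (1) by $\tanh(\Lambda\,\cdot)$. For suitable dimensions, patterns and gains $\Lambda$, there are attracting cycles of arbitrarily large length. This remains true with a suitable generalized sigmoid in the hidden layer, and with a suitable continuous piece-wise Mercer kernel, both in the sense of [4].*

**Remark 2** The energy argument in [4, Eq. (31)] identifies the feature vector of $h(x)$ with the projection of the feature vector of $x$. The former is the image of a linear combination of patterns, while the latter is the same combination of their images. For a nonlinear feature map these differ in general.

In the maximum-margin memory with zero thresholds [6], neuron $i$ uses the function $f$ of least kernel norm that satisfies $\xi_i^\mu f(\xi^\mu)\ge1$ for all $\mu$.

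**Proposition 1** *For the pattern sets constructed in Theorems 2 and 3 with $\lambda=0$, this rule gives exactly the field (1). Both theorems therefore hold for it.*

### 2.7 Conclusions

Symmetry in feature space does not constrain recall as symmetry of the synapses does. Among the kernels considered here, only the affine ones guarantee that recall settles. With any other, a list of patterns to be remembered can serve as a program. A convergence theorem for such a kernel must therefore assume more about the patterns than separation, low load and a bounded inverse Gram matrix.

Our polynomial bounds have large degrees, which we have not tried to reduce. Asynchronous updating, logistic learning and random patterns are not covered.

## Materials and Methods

### 3.1 Proof of Theorem 1

For affine $\kappa$ we have

$$h(x)=\kappa_0XS^{-1}\mathbf 1+(\kappa_1/n)XS^{-1}X^Tx .$$

Since $S$ is positive definite, $h$ is the gradient of a convex function $\Phi$. Hence

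$$\Phi(Tx)-\Phi(x)\ge\langle h(x),Tx-x\rangle=2\sum_{i:(Tx)_i\ne x_i}|h_i(x)|\ge0 .$$

If $\Phi$ does not increase, every flip occurs at zero field, and so goes from $-1$ to $1$. Thus $(\Phi(x),\sum_ix_i)$ increases lexicographically until a fixed point is reached. ∎

For Remark 1, take $\Phi(x)=n\sum_\mu\int_0^{\langle\xi^\mu,x\rangle/n}\kappa(t)\,dt$.

### 3.2 Storing a Synaptic Matrix

From now on $\kappa$ is non-affine. We write $\kappa[A]$ for the entrywise image of a matrix $A$. We use repeatedly that repeating all coordinates equally often changes no overlap, and hence changes neither $S$ nor the dynamics of repeated states.

**Lemma 1** *Let $W$ be a convex combination of $J$ matrices $M(\sigma_1,\sigma_2)$ with $\sigma_1,\sigma_2\in\{\pm1\}^k$, and let $0<\epsilon\le1$. There is a memory with $m=2p$ patterns and with properties 1 and 2 of Theorem 2, where $p$ and $n$ are polynomial in $k,J,1/\epsilon$, such that at every state $x=(s,\mathbf 1)$ with $s\in\{\pm1\}^k$,*

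$$\Big|\frac np\,h_i(x)-(Ws)_i\Big|\le\epsilon\quad(i\le k),\qquad h_i(x)\ge\mathrm{const}>0\quad(i>k).$$

*Proof.* **Step 1. The tags.** Let $p$ be a large power of two and $\mathbb F$ the field with $p$ elements. Choose $\psi_1,\psi_2:\mathbb F\to\{\pm1\}$ with $\psi_1\ge\psi_2$ and with means $\theta_1=1/2$ and $\theta_2=0$. The mean of $\psi_1\psi_2$ is then $1/2$.

Patterns are indexed by $(g,a)\in\mathbb F\times\{1,2\}$. The tag of $(g,a)$ is the vector

$$\tau_{ga}(f,f')=\psi_a(f+f'g),\qquad f,f'\in\mathbb F,\ f'\ne0 .$$

Each tag $\tau_{ga}$ has mean $\theta_a$. Also, $\sum_g\tau_{ga}(f,f')=p\theta_a$ at every coordinate.

For $g\ne g'$, the pair $(f+f'g,f+f'g')$ runs once through all ordered pairs of distinct elements. The overlap of $\tau_{ga}$ and $\tau_{g'b}$ is therefore $\rho^0_{ab}$ for $g=g'$ and $\rho_{ab}$ otherwise, where

$$\rho^0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \rho=\frac1{p-1}\begin{pmatrix}p/4-1&-1/2\\-1/2&-1\end{pmatrix}.$$

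**Step 2. The Gram matrix of the tags.** Including the ridge term, this matrix is

$$C=I\otimes Q_p+\mathbf 1\mathbf 1^T\otimes\kappa[\rho],\qquad Q_p=\kappa[\rho^0]+\lambda I-\kappa[\rho]=Q+O(1/p).$$

On vectors whose sum over $g$ vanishes, $C$ acts as $I\otimes Q_p$. On vectors constant in $g$, it acts through $\bar C=Q_p+p\,\kappa[\rho]$. Taylor expansion gives

$$\begin{aligned}\bar C_{11}&=p\,\kappa(1/4)+O(1),\\ \bar C_{12}&=p\kappa_0+\textstyle\sum_{j\ge2}2^{-j}\kappa_j+O(1/p),\\ \bar C_{22}&=p\kappa_0+\lambda+\textstyle\sum_{j\ge2}\kappa_j+O(1/p).\end{aligned}\tag{7}$$

For large $p$ it follows that

$$0<\bar C_{12}<\bar C_{22},\qquad \bar C_{22}-\bar C_{12}=\Theta(1),\qquad \bar C_{11}-\bar C_{12}=\Theta(p).$$

Since $\det\bar C/\bar C_{22}$ lies between $\bar C_{11}-\bar C_{12}$ and $\bar C_{11}$, we get

$$\det\bar C=\Theta(p)\,\bar C_{22}.\tag{8}$$

So the first row and column of $\bar C^{-1}$ are $O(1/p)$, and its remaining entry is $O(1/\bar C_{22})$. In particular $\|C^{-1}\|=O(1)$.

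Put $w=\bar C^{-1}(\kappa(1/2),\kappa_0)^T$. Then $w=O(1/p)$, and

$$w_1=\frac{\bar C_{22}\kappa(1/2)-\bar C_{12}\kappa_0}{\det\bar C}\ge\frac{\mathrm{const}}p>0 .\tag{9}$$

**Step 3. The patterns.** Choose working parts $\sigma_{ga}\in\{\pm1\}^k$ with $\sigma_{g+1,a}=-\sigma_{ga}$. This is consistent because $\mathbb F$ has characteristic two.

The pair $(\sigma_{01},\sigma_{02})$ is arbitrary, and we reserve it for Theorem 3. Distribute the remaining $p/2-1$ classes $\{g,g+1\}$ among the $J$ terms of $W$ in proportion to their weights, rounding as necessary. As $M(-\sigma_1,-\sigma_2)=M(\sigma_1,\sigma_2)$, we obtain entrywise

$$\frac1p\sum_gM(\sigma_{g1},\sigma_{g2})=W+O(J/p).\tag{10}$$

The pattern $\xi^{ga}$ consists of $\sigma_{ga}$ followed by $R$ copies of $\tau_{ga}$. Put $\delta=k/n$. For a sufficiently small constant $c_0$, choose $p$ and then $R$, both polynomially bounded, so that

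$$p\ge\frac{Jk}{c_0\epsilon},\qquad \delta\le\frac{c_0\epsilon}{kp^3}.\tag{11}$$

Overlaps of distinct patterns are within $2\delta$ of the tag overlaps. They therefore lie in $[-3/5,3/5]$, which gives property 1. The function $\kappa$ is smooth on this interval, and $S$ and $C$ have the same diagonal. So $S-C=O(\delta)$ entrywise, and

$$\|S^{-1}-C^{-1}\|=O(p\delta).\tag{12}$$

This gives property 2.

**Step 4. The field.** Call a vector indexed by $(g,a)$ *even* or *odd* according to its behavior under $g\mapsto g+1$. This involution preserves all overlaps between patterns. Hence $S^{-1}$ preserves the even and odd subspaces, which are orthogonal.

At $x=(s,\mathbf 1)$ we have

$$z_{ga}=\kappa\big((1-\delta)\theta_a+\langle\sigma_{ga},s\rangle/n\big).$$

The odd part of $z$ has entries $d_a\langle\sigma_{ga},s\rangle/n+O(\delta^2)$.

For $i\le k$, the row $X_i$ of $X$ is odd and has norm $\sqrt{2p}$. Only the odd part of $z$ contributes to $h_i$, and $C$ acts on it as $I\otimes Q_p$. By (12),

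$$h_i=\frac1n\sum_g\sum_{a,b}(\sigma_{ga})_i\,(Q_p^{-1})_{ab}\,d_b\,\langle\sigma_{gb},s\rangle+O(p^2\delta^2).$$

With (5) and (10), this becomes

$$\frac np\,h_i=(Ws)_i+O(Jk/p+pk\delta).$$

For $i>k$, use $z=\mathbf 1\otimes(\kappa(1/2),\kappa_0)^T+O(\delta)$ entrywise. Then

$$h_i=X_i(\mathbf 1\otimes w)+O(p^2\delta)=pw_1/2+O(p^2\delta).$$

Both claims now follow from (9) and (11). ∎

### 3.3 Weakly Asymmetric Matrices Can Be Stored

Write $|B|_1$ for the sum of the absolute values of the entries of $B$.

**Lemma 2** *Let $U$ be the $k\times u$ indicator matrix of a partition of $\{1,\dots,k\}$ into $u$ blocks. If $B$ is a $u\times u$ matrix with $|B|_1\le\gamma$, then $(\operatorname{tr}E)\,U(I+B)U^T$ is a convex combination of $O(u^3)$ matrices $M(\sigma_1,\sigma_2)$.*

*Proof.* Take a Hadamard matrix whose order is the power of two in $[2u,4u)$. Form $H_1$ and $H_2$ from two disjoint sets of $u$ of its rows. Let $(\sigma_1,\sigma_2)$ run over corresponding columns of $UH_1$ and $UH_2$. By orthogonality of the rows, the average of $M(\sigma_1,\sigma_2)$ is $(\operatorname{tr}E)UU^T$.

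Now replace row $j$ of $H_2$ by $\pm$ row $i$ of $H_1$. The average becomes

$$U\big((\operatorname{tr}E)I+E_{12}Z+E_{21}Z^T\big)U^T,\tag{13}$$

where $Z$ has the single nonzero entry $Z_{ij}=\pm1$. Mixing these averages gives (13) for every $Z$ with $|Z|_1\le1$. Take

$$Z=\frac{\operatorname{tr}E}{E_{12}^2-E_{21}^2}\,\big(E_{12}B-E_{21}B^T\big).$$

Then $E_{12}Z+E_{21}Z^T=(\operatorname{tr}E)B$, and $|Z|_1\le|B|_1/\gamma\le1$ by (6). ∎

### 3.4 Computing with Slow Pulses

We first arrange the program as a ring of $L\ge5$ layers of *units*. Nonnegative integer weights $\omega_{il}$ lead from units $l$ of one layer to units $i$ of the next.

Each wire is represented by two units, its *rails*, of which the one naming its value is active. The layers are of three kinds.

- A wire is copied by feeding each rail to its successor with weight 2.
- A binary gate takes two layers. The first has four units, one for each pair of input values, and each is fed with weight 1 by the two corresponding rails. Each of the four then feeds, with weight 2, the rail of the resulting output value.
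- The ring closes at layer 0, which holds the inputs. Each of its rails is fed with weight 1 by the corresponding output rail, and with weight 1 by the rail "not halted".

Let layers 1 and 2 be copies of layer 0. The ring has polynomial size.

Given $y$, let $A_0$ be the set of its rails in layer 0, and put

$$A_{j+1}=\Big\{i:\sum_{l\in A_j}\omega_{il}=2\Big\}.$$

By construction, all these sums belong to $\{0,1,2\}$, and $A_j$ lies in layer $j\bmod L$. The set $A_L$ consists of the rails of $G(y)$, or is empty if $G(y)=\mathrm{halt}$.

Let $D\ge3$ be an integer and $N=4D-1$. Give each unit a counter $q_i\in\{0,\dots,N\}$, updated by

$$q_i\leftarrow\operatorname{clip}\big(q_i+\operatorname{round}(V_i/N-1)\big),\qquad V_i=\sum_l\omega_{il}q_l .\tag{14}$$

Here clip truncates to $[0,N]$. The rounding is unambiguous because $N$ is odd.

**Lemma 3** *The counters (14) simulate the program, in the sense of Definition 1, with delay $3DL$.*

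*Proof.* Let $P(t)=\operatorname{clip}(\min(t,3N-t))$, a trapezoidal pulse supported in $(0,3N)$. We claim that

$$q_i(t)=\sum_{j\ge0:\ i\in A_j}P(t-3Dj)\tag{15}$$

solves (14) for $t\ge9D$.

Consider first a counter that starts at zero and receives the input $V=uP(t)$ with $u\in\{0,1,2\}$. If $u\le1$, then $V\le N$ and the counter stays at zero. If $u=2$, the rounded increment is

- $+1$ for $3D\le t\le3N-3D$,
- $-1$ for $t\le D-1$ and for $t\ge2N+3D$,
- $0$ otherwise.

The first interval contains at least $N$ steps. So the counter rises from time $3D$, reaches $N$, and starts to fall at time $2N+3D$. Its value is exactly $P(t-3D)$, and input and response are both over before time $15D$.

Under (15), the input of unit $i$ is a sum of such pulses, starting at times $3Dj$. Their amplitudes are $u=\sum_{l\in A_j}\omega_{il}$, and they are spaced by $3DL\ge15D$. They can therefore be treated separately, and they produce the terms of (15) with index $j+1\ge1$.

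The term $j=0$ has no input pulse. At time $9D\ge2N$ it is already falling by one per step, which is what zero input produces. It reaches zero before the next input arrives, at time $3D(L-1)\ge12D$. This proves the claim.

At time $9D$ only the terms $j=0,1,2$ are nonzero. Their values are $3D-3$, $N$ and $3D$. Call this state $e(y)$. It determines $y$, and $3DL$ steps later the state is $e(G(y))$. Here $e(\mathrm{halt})$ is the zero state, which is fixed. Finally, the counters in $A_2$ rise by two in the two steps after $e(y)$, so the state does not return in two steps. ∎

### 3.5 Proof of Theorem 2

Choose $D$ so that $N\ge|\omega|_1/\gamma$. Represent counter $i$ by a block of neurons $s_{i1},\dots,s_{iN}$, of which the first $q_i$ equal $1$ and the rest equal $-1$. Put $Y_i=\sum_js_{ij}=2q_i-N$ and

$$\phi_{ij}=2\Big(q_i+\frac{V_i}N-1\Big)-(2j-1)=Y_i+\frac1N\sum_l\omega_{il}Y_l+\beta_{ij},$$

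where $\beta_{ij}=N+\sum_l\omega_{il}-2j-1$.

We have $\phi_{ij}>0$ exactly when $j\le q_i+\operatorname{round}(V_i/N-1)$. So the update $s_{ij}\leftarrow\operatorname{sgn}\phi_{ij}$ implements (14). Also $N\phi_{ij}$ is an odd integer, so $|\phi_{ij}|\ge1/N$.

To supply the biases, add a *pinned* block of $N_0=\lceil2N|\beta|_1/\gamma\rceil$ neurons, all in state $1$. The counter blocks and the pinned block make up the $k$ working coordinates. We apply Lemma 2 to two partitions.

- Let $U$ describe the partition into counter blocks and the pinned block. Let $B=\omega/N$, padded with a zero row and column.
- Let $U'$ describe the partition into single counter neurons and the pinned block. Let $B'$ have the entry $2N\beta_{ij}/N_0$ in row $(i,j)$ of the pinned block's column, and zeros elsewhere.

Both $|B|_1$ and $|B'|_1$ are at most $\gamma$. Set

$$W_0=U(I+B)U^T+\frac1{2N}\,U'(I+B')U'^{\,T}.$$

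When the pinned block is all ones,

$$(W_0s)_{ij}=\phi_{ij}+\frac{s_{ij}}{2N},$$

and the entries of $W_0s$ in the pinned block exceed $N_0$. Hence $s\mapsto\operatorname{sgn}W_0s$ preserves the pinned block and implements (14). All its fields have magnitude at least $1/(2N)$.

By Lemma 2, the matrix

$$W=\frac{2N\operatorname{tr}E}{2N+1}\,W_0$$

is a convex combination of $O(k^3)$ matrices $M$. Apply Lemma 1 with $\epsilon=\min\{1,\operatorname{tr}E/(4N+2)\}$. For all the states $s$ just described,

$$T(s,\mathbf 1)=(\operatorname{sgn}W_0s,\mathbf 1),$$

and every field is at least inverse polynomial in magnitude. Lemma 3 gives the simulation, and properties 1–3 hold.

For property 4, note that $\lambda=0$ gives $h(\xi^\mu)=\xi^\mu$, and that $\kappa$ has Lipschitz constant $\kappa'(1)$ on $[-1,1]$. If $x$ differs from $\xi^\mu$ in $d$ places, then

$$|h_i(x)-\xi_i^\mu|\le\|X_i\|\,\|S^{-1}\|\,\|z(x)-z(\xi^\mu)\|\le 2m\|S^{-1}\|\kappa'(1)\,d/n .$$

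This is less than one for $d\le cn/m$. ∎

### 3.6 Proof of Theorem 3

We break the symmetry $g\mapsto g+1$ very slightly. The resulting bias is too small to disturb the computation, but it decides the first step from a typical cue.

**Step 1. Markers.** Write $e(y)=(s^*,\mathbf 1)$ in the memory of Theorem 2, and choose the reserved pair as $\sigma_{01}=\sigma_{02}=s^*$. Repeat the coordinates, and append *marker* coordinates forming a fraction $\eta$ of the total. On the markers, pattern $(g,a)$ has the value $\chi_{ga}=-1$ if $g=0$ and $\chi_{ga}=1$ otherwise. Encoded states are $1$ on the markers.

Let $\Omega$ and $S$ be the old overlap and Gram matrices. The new overlaps are $(1-\eta)\Omega_{\mu\nu}+\eta\chi_\mu\chi_\nu$. So the new Gram matrix is, entrywise,

$$S_\eta=S+\eta S_1-2\eta F+O(\eta^2).\tag{16}$$

Here $S_1$ has zero diagonal and off-diagonal entries $\kappa'(\Omega_{\mu\nu})(1-\Omega_{\mu\nu})$, so it preserves parity. The entry $F_{\mu\nu}$ equals $\kappa'(\Omega_{\mu\nu})$ if exactly one of $\mu,\nu$ has $g=0$, and is zero otherwise.

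Take $\eta$ inverse polynomial, with $\eta\le c_0/p^3$. Then properties 1 and 2 persist, and so does property 4.

**Step 2. The simulation survives.** Along the simulation, the old fields change by $O(p^2\eta)$. Choose $\eta$ so that this is below their magnitude.

The field on a marker is $(p-2)(w_1+w_2)+O(p^2(\delta+\eta))$. By (7), the second row of the equation defining $w$ reads

$$p\kappa_0(w_1+w_2)+O(1/p)=\kappa_0 .$$

Since $\kappa_0>0$, the marker field is $1+O(1/p)>0$.

**Step 3. Cues with small overlaps.** Suppose all overlaps of $x$ with the patterns are at most $\zeta$ in magnitude. Then

$$h_i(x)=\kappa_0X_iS_\eta^{-1}\mathbf 1+O(p\zeta).$$

We have $C^{-1}\mathbf 1=\mathbf 1\otimes v$ with $v=\bar C^{-1}(1,1)^T$. By (7), (8) and $\kappa_0>0$,

$$v_1=\frac{\bar C_{22}-\bar C_{12}}{\det\bar C}=\Theta(p^{-2}),\qquad v_2=\frac{1-\bar C_{12}v_1}{\bar C_{22}}=\frac{1+O(1/p)}{p\kappa_0}.$$

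Up to an error $O(p^2(\delta+\eta)+p\zeta)$, the field on a tag coordinate is $\kappa_0pv_1/2=\Theta(1/p)$. Up to the same error, the field on a marker is $\kappa_0(p-2)(v_1+v_2)=1+O(1/p)$.

For a working coordinate, $X_i$ is odd, whereas $S^{-1}\mathbf 1$ and $S^{-1}S_1S^{-1}\mathbf 1$ are even. Expanding the inverse of (16) and using (12) gives

$$X_iS_\eta^{-1}\mathbf 1=2\eta\,X_iC^{-1}F_0(\mathbf 1\otimes v)+O\big(p^3\eta(\delta+\eta)\big).$$

Here $F_0$ is $F$ with the tag overlaps in place of $\Omega$. Put

$$\tilde v=\kappa'[\rho]\,v=\frac{\kappa_1}{p\kappa_0}(1,1)^T+O(p^{-2}).$$

The vector $F_0(\mathbf 1\otimes v)$ has the component $(p-1)\tilde v$ at $g=0$, and $\tilde v$ at every other $g$. It is thus an even vector plus $(p-2)\tilde v$ placed at $g=0$. The row $X_iC^{-1}$ is odd, and its component at $g=0$ is $s_i^*(1,1)Q_p^{-1}$. Therefore

$$h_i(x)=\eta\Big[2\kappa_1(1,1)Q^{-1}(1,1)^T\,s_i^*+O\big(p^{-1}+p^3(\delta+\eta)\big)\Big]+O(p\zeta).$$

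The coefficient of $s_i^*$ is a positive constant. With $\zeta=c_0\eta/p$ and $c_0$ small enough, the main terms determine all three kinds of sign. Hence $T(x)=e(y)$.

**Step 4. Counting cues.** By Hoeffding's inequality, the fraction of cues with some overlap exceeding $\zeta$ in magnitude is at most $2m\exp(-n\zeta^2/2)$. Repeat all coordinates until $n^\varepsilon\ge8m/\zeta^2$. This changes neither $m$ nor $\zeta$, and $n$ remains polynomial. Now $m\le n^\varepsilon$, and the exceptional fraction is at most $\exp(-n^{1-\varepsilon})$. ∎

### 3.7 Proofs of the Corollaries and of Proposition 1

*Proof of Corollary 1.* For (a), let $G$ add one modulo $2^r$. The $2^r$ distinct states $e(y)$ lie on one cycle of $T$, and $n$ is polynomial in $r$. Together with Theorem 1, this also proves the equivalence.

For (b), one step of a polynomial-space Turing machine is computed by a circuit of polynomial size. Make this program halt upon acceptance and loop upon rejection. Recall from the encoded initial configuration then settles exactly when the machine accepts.

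The construction is explicit. Real numbers enter it only through fixed constants and through the mixture weights of Lemma 2. These weights are needed only to inverse polynomial accuracy in (10). So the reduction runs in polynomial time. ∎

*Proof of Corollary 2.* Take a cycle $x_0,x_1,\dots$ from Corollary 1(a). By property 3 and continuity, there are small disjoint closed boxes around its points with the following property. On the box around $x_j$, the field has the signs of $x_{j+1}$ and is bounded away from zero.

As $\Lambda\to\infty$, the map $\tanh(\Lambda h)$ tends to $x_{j+1}$ on this box, and its derivative tends to zero, both uniformly. For large $\Lambda$ it thus maps each box contractively into the interior of the next. The contraction principle gives an attracting cycle of the same length.

Along the cycle, the hidden values are $S^{-1}z=\mathbf 1\otimes w+O(p^{3/2}\delta)=O(1/p)$. Take a generalized sigmoid that equals $t/2$ on $[-1/2,1/2]$. Inserting it in the hidden layer merely halves the field near the cycle.

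Finally, let $\psi$ be the autocorrelation of the indicator of a ball of radius $1/2$, normalized by $\psi(0)=1$. For $\lambda>0$, the kernel $K(x,y)+\lambda\psi(x-y)$ is continuous. It satisfies the piece-wise Mercer condition of [4] with radius 1 and gap $\lambda$, the witness being $K$ itself.

Distinct vertices of the cube are at distance at least 2, and the cycle contains no stored pattern. Near the cycle, the pseudoinverse memory with this kernel therefore coincides with the Gaussian ridge memory. ∎

*Proof of Proposition 1.* By the Karush–Kuhn–Tucker conditions, the interpolant solves the margin problem of neuron $i$ if every entry of $S^{-1}X_i^T$ has the sign of the corresponding entry of $X_i$ (see also [24]).

Replacing the Gram matrix by $C$ changes these entries by $O(p^{3/2}(\delta+\eta))=o(1/p)$, where $\eta=0$ if there are no markers. We compute the component of $C^{-1}X_i^T$ at each $g$.

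- **Working coordinates.** The component is $Q_p^{-1}$ applied to a vector in $\{\pm1\}^2$. Its signs are correct because $Q_{12}<\min(Q_{11},Q_{22})$.
- **Tag coordinates.** The labels are $(1,1)$, $(1,-1)$ or $(-1,-1)$. Subtract the mean $\theta$, for which $\bar C^{-1}\theta=O(1/p)$. Up to $O(1/p)$, the component is $Q^{-1}$ applied to $(\tfrac12,1)$, $(\tfrac12,-1)$ or $(-\tfrac32,-1)$, respectively. The signs are correct by (4).
- **Markers.** The component is $(1-2/p)\,v+(\chi_{g1}-1+2/p)\,Q_p^{-1}(1,1)^T$. Both $v=O(1/p)$ and $Q_p^{-1}(1,1)^T$ have positive entries. So the component is positive for $g\ne0$ and negative for $g=0$.

In each case the entries have magnitude at least a constant times $1/p$, which exceeds the error. ∎
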